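# SHARP BOUNDS FOR THE OVERSHOOT OF THE AFFINE SCALING CONJUGATE GRADIENT PATH FOR BOUND-CONSTRAINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling method of Jia and Zhu searches along a conjugate gradient path. This path is monotone in an ellipsoidal norm, whereas feasibility in a box depends on a weighted maximum norm. We bound the error along the path in every norm that is within a factor $\Delta$ of the ellipsoidal one and in which the preconditioned Richardson iteration contracts by $(\kappa-1)/(\kappa+1)$. If $\kappa\le2$, the error never exceeds its initial value. If $\kappa>2$, its worst-case growth over this class is $\Delta^{\gamma}$, up to factors depending only on $\kappa$, where
$$\gamma=1-\min_{t>0}\ \frac1t\operatorname{arsinh}\frac{\cosh t}{\sqrt{\kappa-1}} .$$
This order is attained by separable affine systems. The same threshold governs the algorithm. For separable nonlinear systems whose scaled model Hessians have condition number at most $\kappa$ along the iterates, the global convergence theorem of Jia and Zhu is true if $\kappa\le2$ and false if $\kappa>2$.

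*Mathematics subject classification:* 65F10, 65K05, 90C30.
*Key words:* Conjugate gradient path, Affine scaling, Maximum norm, Worst-case analysis.

## 1. Introduction

This paper concerns interior methods for the system
$$F(x)=0,\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $l<u$, and infinite bounds are allowed. The affine scaling of Coleman and Li [5, 6] was applied to (1.1) by Bellavia, Macconi and Morini [2]. Jia and Zhu [8] replaced the trust region subproblem by a search along the polygon of conjugate gradient (CG) iterates, with the scaling matrix $M$ as preconditioner. They then shorten the selected step until it is strictly feasible.

Their Lemma 3.1 shows that the path is monotone in the norm $\|p\|_M=(p^TMp)^{1/2}$. The amount of shortening, however, depends on single components of the step. These are controlled in [8] by a hypothesis on the computed steps, Assumption 5. We ask how much control of this kind the path actually provides.

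Monotonicity of CG in the $M$-norm goes back to Hestenes and Stiefel [7] and Steihaug [13]. Yuan [16] compared truncated CG with the exact trust region step. Recently Chen and Persson [4] obtained sharp near-optimality bounds in the Euclidean norm. Single eigencomponents of the iterates are known to overshoot, and Lingjærde and Christophersen [10] and Krämer [9] studied this effect in partial least squares regression. We know of no earlier sharp estimate of the growth in the maximum norm or in a general norm.

For the norms described in the abstract, monotonicity bounds the growth by $\Delta$. For $\kappa>2$, combining the Chebyshev estimate with a step-by-step estimate gives $O(\Delta^{\gamma_0})$, where
$$\gamma_0=\frac{\log(\kappa-1)}{2\log(\sqrt\kappa+1)};$$
see Section 6. We determine the true exponent $\gamma$. For $\kappa=9$, for example, $\gamma_0=3/4$ and $\gamma=1/2$. Thus, on symmetric matrices whose Gershgorin intervals lie in $[1,9]$, the worst-case growth of the unpreconditioned CG error in the maximum norm has exact order $n^{1/4}$. We also find the worst-case order at each step until this peak is reached. Exact arithmetic is assumed throughout.

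Potential theory is a standard tool for CG; see Beckermann and Kuijlaars [1]. Our upper bound uses a difference of two balayage measures, as in [11]. It also uses a finite-degree form of the principle that orthonormal polynomials are rarely small [12], which we derive from an identity of Boole [3]. The lower bound uses Uvarov's formula [14] for adding a point mass to a measure.

Finally, we show that overshoot can destroy global convergence. Stalling caused by truncation at the boundary is known for other interior methods, notably from Wächter and Biegler [15]. Our example is separable, so every exact trust region step would move each variable downhill. The failure is therefore due to the CG path.

Section 2 recalls the path and the algorithm. We prove the upper bounds in Section 3 and their sharpness in Section 4. Section 5 establishes the threshold for global convergence, and Section 6 lists some values of the exponent.

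## 2. Algorithm

Put $f=\frac12\|F\|^2$ and $g=F'^TF$. Superscripts denote components. At an interior point $x$, let
$$v^i=u^i-x^i\ \text{ if } g^i<0,\qquad v^i=x^i-l^i\ \text{ if } g^i\ge0,$$
and let $C$ be diagonal with $C_{ii}=|g^i|$. If the bound selected here is infinite, set instead $v^i=1$ and $C_{ii}=0$. Define
$$D=\operatorname{diag}(v^i)^{-1/2},\qquad M=D^2,\qquad H=F'^TF'+DCD,\qquad A=M^{-1}H .$$
The model used in [8] is $\psi(p)=f(x)+g^Tp+\frac12p^THp$. In everything below $H$ is positive definite, and $\bar p=-H^{-1}g$ is the minimizer of $\psi$.

### 2.1. The conjugate gradient path

Apply CG with preconditioner $M$ to $\psi$, starting from $w_0=0$. It generates directions $d_1=-M^{-1}g,d_2,\dots$, step lengths $\lambda_j>0$ and points $w_j=w_{j-1}+\lambda_jd_j$. It stops at $w_q=\bar p$.

The path $\Gamma(\tau)$, $0\le\tau\le\infty$, moves from $w_{j-1}$ to $w_j$ with velocity $d_j$ for $j=1,\dots,q$, and then remains at $\bar p$. We write
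$$e_j=\bar p-w_j,$$
with $e_j=0$ for $j>q$. Thus $e_0=\bar p$, and $\bar p-\Gamma(\tau)$ is always a convex combination of two consecutive errors $e_j$.

### 2.2. Properties of the residual polynomials

The matrix $A$ is self-adjoint for $\langle p,p'\rangle_M=p^TMp'$. Let its eigenvalues lie in $[a,b]$, where $0<a<b$. We use the following standard facts. For $1\le j\le q$,
$$e_j=R_j(A)e_0,\qquad R_j(y)=\prod_{i=1}^j\Big(1-\frac y{\rho_i}\Big),\qquad \rho_i\in[a,b].\tag{2.1}$$
The numbers $\rho_i$ are the eigenvalues of the $j\times j$ Lanczos matrix of $A$ with starting vector $d_1=Ae_0$. The polynomial $R_j$ is determined by $R_j(0)=1$ and
$$\langle R_j(A)d_1,P(A)d_1\rangle_M=0\qquad\text{for all polynomials $P$ of degree less than } j.\tag{2.2}$$

The first lemma says that $|R_j|$ can be much smaller than the relative residual only on a small set. We write $|S|$ for the Lebesgue measure of $S$.

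**Lemma 2.1.** *Let $1\le j<q$ and*
$$G(y)=\frac{\|Ae_j\|_M}{\|Ae_0\|_M\,|R_j(y)|}.$$
*Then $|\{y\in\mathbb R: G(y)>z\}|\le 2(b-a)/z$ for every $z>0$.*

*Proof.* Let $J$ be the $j\times j$ Lanczos matrix, and let $\beta_1,\dots,\beta_j$ be the first $j$ off-diagonal Lanczos coefficients. Put $\pi_j(y)=\det(yI-J)$, so that $R_j=\pi_j/\pi_j(0)$. The Lanczos recurrence gives
$$\|\pi_j(A)d_1\|_M=\beta_1\cdots\beta_j\|d_1\|_M .$$
By Cramer's rule,
$$G(y)=\frac{\beta_1\cdots\beta_j}{|\pi_j(y)|}=\beta_j\,\big|\mathbf u_j^T(J-yI)^{-1}\mathbf u_1\big|,$$
where $\mathbf u_i$ are the coordinate vectors of $\mathbb R^j$. The number $\beta_j$ is a matrix element of $A-\frac{a+b}2I$ between two $M$-orthonormal vectors. Hence $\beta_j\le(b-a)/2$.

Polarization gives
$$\mathbf u_j^T(J-yI)^{-1}\mathbf u_1=c_+m_+(y)-c_-m_-(y),\qquad c_\pm=\tfrac14\|\mathbf u_1\pm\mathbf u_j\|^2 .$$
Here $c_++c_-=1$, and each $m_\pm$ has the form $\sum_i c_i/(\rho_i-y)$ with $c_i\ge0$ and $\sum_ic_i=1$. The second term is absent if $j=1$.

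Boole's identity [3] states that every function $m$ of this form satisfies
$$|\{y:|m(y)|>z\}|=2/z .$$
If $G(y)>z$, then $|m_+(y)|$ or $|m_-(y)|$ exceeds $z/\beta_j$. The set in question therefore has measure at most $4\beta_j/z$. □

### 2.3. The algorithm of Jia and Zhu

We state the method with zero stopping tolerance, as required for asymptotic statements.

**Algorithm 1** ([8]). Choose $\beta\in(0,\frac12)$, $\xi,\omega\in(0,1)$, an integer $N\ge0$ and $x_0\in\operatorname{int}\Omega$. Put $\hat\tau=\omega^{-n}$. For $k=0,1,\dots$:

1. Stop if $D_k^{-1}g_k=0$.
2. Set $p_k=\Gamma_k(\tau_k)$, where $\tau_k$ is the first of $\infty,\hat\tau,\omega\hat\tau,\omega^2\hat\tau,\dots$ for which
$$f(x_k)-f(x_k+p_k)\ge\xi\,[f(x_k)-\psi_k(p_k)].\tag{2.3}$$
3. Set $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\omega,\omega^2,\dots$ for which $x_{k+1}\in\operatorname{int}\Omega$ and
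$$f(x_{k+1})\le\max_{0\le i\le\min\{k,N\}}f(x_{k-i})+\beta\alpha_kg_k^Tp_k.\tag{2.4}$$

## 3. Growth Analysis of the Path

In this section $H$ and $M$ may be any symmetric positive definite matrices, and $g$ any vector. Let $\|\cdot\|_*$ be a norm on $\mathbb R^n$ with the following two properties.

**Assumption A.** There are $0<a<b$ such that
$$\big\|\big(A-\tfrac{a+b}2I\big)p\big\|_*\le\tfrac{b-a}2\|p\|_*\qquad\text{for all }p .$$
We put $\kappa=b/a$.

**Assumption B.** There are $c_*>0$ and $\Delta\ge1$ such that
$$c_*\|p\|_M\le\|p\|_*\le c_*\Delta\|p\|_M\qquad\text{for all }p .$$

Assumption A says that the Richardson iteration with step $2/(a+b)$ contracts by $(\kappa-1)/(\kappa+1)$. It implies that the eigenvalues of $A$ lie in $[a,b]$.

The norm relevant to (1.1) is
$$\|p\|_*=\|Mp\|_\infty=\max_i|p^i|/v^i .$$
For this norm, Assumption A means that the row Gershgorin intervals of $HM^{-1}$ lie in $[a,b]$. Assumption B holds with $\Delta^2=\sum_iv^i/\min_iv^i$. So $\Delta$ is large when the dimension is large, and also when one $v^i$ is much smaller than another.

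**Remark 3.1.** A bound on the eigenvalues alone allows growth of order $\Delta$ for every $\kappa>1$. Take $M=I$, the maximum norm and $e_0=(1,\dots,1,0)^T$. Let $\mathbf u=e_0/\|e_0\|$, let $\mathbf u'$ be the last coordinate vector, and put
$$H=\tfrac{a+b}2I+\tfrac{b-a}2(\mathbf u\mathbf u'^T+\mathbf u'\mathbf u^T).$$
Since $\lambda_1\ge1/b$, we get $\|e_1\|_\infty\ge(b-a)\sqrt{n-1}/(2b)$.

For $t\ge0$ define
$$s(t)=\operatorname{arsinh}\frac{\cosh t}{\sqrt{\kappa-1}},\qquad \theta(t)=s'(t)=\tanh s(t)\,\tanh t .\tag{3.1}$$

**Lemma 3.1.** *Let $\kappa>2$.*

(1) *The function $t-s(t)$ increases to the limit $\frac12\log(\kappa-1)$.*

(2) *The function $s(t)/t$ has a unique minimizer $t_*$ on $(0,\infty)$, and $t_*>1$. For $t\ge t_*$ we have $s(t)\le t\theta(t)$, with equality at $t_*$.*

*Proof.* The function $\theta$ increases strictly from $0$ to $1$, and $1-\theta(t)$ decays exponentially. Also $s(t)=t-\frac12\log(\kappa-1)+o(1)$. This proves (1).

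The function $s-t\theta$ has derivative $-t\theta'$. It therefore decreases strictly from $s(0)>0$ to $-\frac12\log(\kappa-1)<0$. Its unique zero $t_*$ minimizes $s/t$. At that point $t\tanh t=s\coth s>1$, so $t_*>1$. □

For $\kappa>2$ and $j\ge1$ we put
$$\gamma=1-\frac{s(t_*)}{t_*}=1-\theta(t_*)\in(0,1),\qquad E_j=\Delta\exp\Big[-2j\,s\Big(\frac{\log\Delta}{2j}\Big)\Big].\tag{3.2}$$

There are two ways to estimate $\|e_j\|_*$. One applies Assumption A to each factor in (2.1), and the other passes through the $M$-norm and Lemma 2.1. The next lemma constructs the measure with which we average these estimates.

**Lemma 3.2.** *Let $\kappa>2$, $t\ge t_*$, $s=s(t)$ and $\theta=\theta(t)$. There is a positive measure $\mu$ on $[a,b]$, of mass $1-\theta$, such that*
$$\mu(S)\le\sqrt{\kappa|S|/(b-a)}\tag{3.3}$$
*for every Borel set $S$, and*
$$\theta\log\max\{\rho-a,\,b-\rho\}+\int\log|\rho-y|\,d\mu(y)\le\log\rho-2(s-\theta t)\tag{3.4}$$
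*for every $\rho\in[a,b]$.*

*Proof.* Put $h=(b-a)/(2\cosh^2t)$. By (3.1),
$$a=h(\cosh2s-1),\qquad b=h(\cosh2s+\cosh2t).$$
For $0\le\varphi\le\pi$ let
$$y(\varphi)=h(\cosh2s+\cos\varphi),\qquad W(\varphi)=\frac{\sinh2s}{\cosh2s+\cos\varphi}-\theta\,\frac{\sinh2t}{\cosh2t-\cos\varphi}.$$
Let $\mu$ be the image of $W(\varphi)\,d\varphi/\pi$ under $y(\varphi)$. It is supported on $[a,a+2h]\subset[a,b]$.

The function $W$ is increasing and $W(0)=\tanh s-\theta\coth t=0$, so $\mu$ is positive. The two fractions in $W$ are the Poisson kernels of the unit disc at $-e^{-2s}$ and $e^{-2t}$. Hence $\mu$ has mass $1-\theta$.

We first prove (3.3). By (3.1) and the Cauchy–Schwarz inequality,
$$W(\pi)\cosh t=\frac{\sqrt{\kappa-1}}{\cosh s}+\frac{\tanh s}{\cosh t}\le\sqrt\kappa .$$
We may assume $S\subset[a,a+2h]$. Among sets of length $|S|$, the image of $d\varphi/\pi$ gives the most mass to two equal intervals at the ends. That mass is $2\varphi_0/\pi$, where $\varphi_0\in[0,\pi/2]$ and $1-\cos\varphi_0=|S|/(2h)$. Since $(2\varphi_0/\pi)^2\le1-\cos\varphi_0$ on this range,
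$$\mu(S)\le W(\pi)\sqrt{|S|/(2h)}=W(\pi)\cosh t\,\sqrt{|S|/(b-a)} .$$
This gives (3.3).

Next, let $U(\rho)$ denote the integral in (3.4). If $\rho\ge(a+b)/2$, then $|\rho-y|\le\rho-a$ for all $y\in[a,b]$. The left side of (3.4) is then at most $\log(\rho-a)$, and (3.4) follows from $s\le\theta t$.

Now let $\rho<(a+b)/2$. Write
$$\rho=h\Big(\cosh2s+\frac{z+z^{-1}}2\Big),$$
where $|z|=1$ if $\rho\le a+2h$, and $e^{-2t}<z<1$ otherwise. Then
$$\rho=\frac{he^{2s}}{2z}(1+e^{-2s}z)(z+e^{-2s}),\qquad b-\rho=\frac{he^{2t}}{2z}(1-e^{-2t}z)(z-e^{-2t}),$$
$$|\rho-y(\varphi)|=\frac h{2|z|}\,|1-ze^{i\varphi}|\,|1-ze^{-i\varphi}| .$$
The Poisson formula yields
$$U(\rho)=(1-\theta)\log\frac h{2|z|}+2\log|1+e^{-2s}z|-2\theta\log|1-e^{-2t}z| .$$
Consequently the right side of (3.4) minus the left side equals
$$\log\left|\frac{z+e^{-2s}}{1+e^{-2s}z}\right|-\theta\log\left|\frac{z-e^{-2t}}{1-e^{-2t}z}\right| .\tag{3.5}$$
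This vanishes if $|z|=1$. Otherwise put $\zeta=(1-z)/(1+z)\in(0,\tanh t)$. Then (3.5) equals
$$2\theta\operatorname{artanh}(\zeta\coth t)-2\operatorname{artanh}(\zeta\tanh s).$$
We have $\tanh s=\theta\coth t$, and $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. The last expression is therefore nonnegative. □

We can now prove the main upper bound.

**Theorem 3.3.** *Let Assumptions A and B hold.*

(1) *If $\kappa\le2$, then $\|\bar p-\Gamma(\tau)\|_*\le\|\bar p\|_*$ for all $\tau$.*

(2) *If $\kappa>2$, then*
$$\|\bar p-\Gamma(\tau)\|_*\le15\kappa^2\Delta^\gamma\,\|\bar p\|_*\qquad\text{for all }\tau,\tag{3.6}$$
$$\|e_j\|_*\le15\kappa^2E_j\,\|\bar p\|_*\qquad\text{for }1\le j\le\frac{\log\Delta}{2t_*}.\tag{3.7}$$

*Proof.* By convexity of the norm, it suffices to estimate $X=\|e_j\|_*/\|e_0\|_*$ for $1\le j<q$. By Assumption A, the operator norm of $A-\rho I$ is at most
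$$\tfrac{b-a}2+\big|\rho-\tfrac{a+b}2\big|=\max\{\rho-a,b-\rho\}.$$
Hence (2.1) gives
$$X\le\prod_{i=1}^j\frac{\max\{\rho_i-a,\,b-\rho_i\}}{\rho_i}.\tag{3.8}$$
If $b\le2a$, every factor is at most one. This proves (1).

By Assumption B and the definition of $G$,
$$X\le\Delta\frac{\|e_j\|_M}{\|e_0\|_M}\le\kappa\Delta\frac{\|Ae_j\|_M}{\|Ae_0\|_M}=\kappa\Delta\,G(y)\prod_{i=1}^j\frac{|\rho_i-y|}{\rho_i}\tag{3.9}$$
for every real $y$ other than the $\rho_i$.

Fix $t\ge t_*$ and take $\mu$ from Lemma 3.2. Integrate the logarithm of (3.9) against $\mu$, and add $\theta$ times the logarithm of (3.8). Applying (3.4) to each $\rho_i$, we obtain
$$\log X\le(1-\theta)\log(\kappa\Delta)-2j(s-\theta t)+\int\log G\,d\mu .$$
Lemma 2.1 and (3.3) give $\mu\{G>z\}\le\min\{1,\sqrt{2\kappa/z}\}$. Therefore
$$\int\log G\,d\mu\le\int_1^\infty\mu\{G>z\}\,\frac{dz}z\le\log(2\kappa)+2 .$$
Since $2e^2<15$,
$$X\le15\kappa^2\,\Delta^{1-\theta}\,e^{-2j(s-\theta t)} .$$
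The choice $t=t_*$ gives (3.6), and the choice $t=\log\Delta/(2j)$ gives (3.7). □

## 4. Sharpness of the Estimates

We call $F$ *separable* if each $F^i$ depends only on $x^i$. In this section we show that separable affine systems attain (3.6) and (3.7), up to factors depending only on $\kappa$.

Fix $\kappa>2$, $n\ge2$, $0<\delta\le1$ and $2\le\nu\le\infty$. We work at the centre $x=0$ of the box
$$\Omega=\prod_{i=1}^n[-\delta_i,\delta_i],\qquad\delta_1=\dots=\delta_{n-1}=1,\quad\delta_n=\delta .$$
There $M=\operatorname{diag}(1/\delta_i)$ for every $F$. Put
$$\|p\|_*=\|Mp\|_\nu,\qquad\Delta=n^{1/2-1/\nu}\,\delta^{-1/2}.\tag{4.1}$$
Assumption B holds because
$$\delta^{1/2}\|p\|_*\le\|p\|_M\le n^{1/2-1/\nu}\|p\|_* .$$
For $\nu=\infty$, the unit ball of $\|\cdot\|_*$ is $\Omega$ itself.

**Theorem 4.1.** *In the setting (4.1), let $0<\varepsilon<\frac12$, $1\le j<n$ and $j\le\log\Delta/(2t_*)$. There is a nonsingular separable affine map $F$, with its root in $\operatorname{int}\Omega$, such that Assumption A holds at $x=0$ with $[a,b]=[1,\kappa]$, and*
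$$\|\bar p\|_*=\varepsilon,\qquad\|e_j\|_*\ge\frac{E_j}{9\kappa}\,\varepsilon .$$

*Proof.* Given $a_i\in[1,\kappa]$ and $z_i\in[0,\frac12)$, define
$$F^i(x)=\sqrt{\frac{a_i(1-z_i)}{\delta_i}}\,\Big(x^i-\frac{\delta_iz_i}{1-z_i}\Big).\tag{4.2}$$
Its root is interior. At $x=0$ we have
$$g^i=-a_iz_i,\qquad H=\operatorname{diag}(a_i/\delta_i),\qquad A=\operatorname{diag}(a_i),\qquad M\bar p=(z_1,\dots,z_n)^T .$$
In particular, Assumption A holds. It remains to choose $a_i$ and $z_i$.

Put $t=\log\Delta/(2j)$, so that $t\ge t_*>1$. Let $s=s(t)$ and $h=(\kappa-1)/(2\cosh^2t)$. Then $E_j=e^{2j(t-s)}$. Let $T_i(y)$ be the $i$th Chebyshev polynomial evaluated at $y/h-\cosh2s$. Thus
$$|T_i(0)|=\cosh2is,\qquad T_i(\kappa)=\cosh2it,$$
and the zeros of $T_j$ lie in $(1,1+2h)\subset(1,\kappa)$.

Put $n'=j\lfloor(n-1)/j\rfloor$, which is at least $n/2$. Let $a_1,\dots,a_{n'}$ list each zero of $T_j$ equally often, and let $a_i=\kappa$ for $i>n'$. Define $z_i$ by
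$$a_iz_i=\varepsilon'\quad(i\le n'),\qquad z_i=0\quad(n'<i<n),\qquad\kappa z_n=\varepsilon'n^{1/\nu},$$
where $\varepsilon'>0$ is chosen so that $\|\bar p\|_*=\varepsilon$. Then every $z_i\le\varepsilon$. Moreover $\varepsilon\le\varepsilon'(2n)^{1/\nu}$, so
$$z_n\ge\varepsilon/(\sqrt2\,\kappa).\tag{4.3}$$

In (2.2) the eigenvalue $a_i$ has weight $\delta_i(g^i)^2$. Hence $R_j$ is orthogonal to all polynomials of lower degree with respect to the functional
$$P\mapsto L(P)+\eta P(\kappa),\qquad\eta=\frac{\delta n^{2/\nu}}{n'}\le\frac2{\Delta^2}=2e^{-4jt},$$
where $L$ is the average over the zeros of $T_j$. Put
$$K(y)=1+2\sum_{i=1}^{j-1}T_i(\kappa)T_i(y),\qquad Q=(1+\eta K(\kappa))\,T_j-\eta T_j(\kappa)\,K .$$
If $\deg P<j$, then $L(T_jP)=0$, and discrete Chebyshev orthogonality gives $L(KP)=P(\kappa)$. Since $Q(\kappa)=T_j(\kappa)$, it follows that
$$L(QP)+\eta Q(\kappa)P(\kappa)=0 .$$
Therefore $R_j=Q/Q(0)$.

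Summing geometric series and using $t>1$, we get
$$K(\kappa)\le\frac{2e^{4jt}}{e^{4t}-1}\le\tfrac12e^{4jt},\qquad|K(0)|\le\frac{2e^{2j(s+t)}}{e^{2(s+t)}-1}\le e^{2j(s+t)} .$$
Consequently
$$\frac1{|R_j(\kappa)|}\le(1+\eta K(\kappa))\frac{\cosh2js}{\cosh2jt}+\eta|K(0)|\le6e^{2j(s-t)}=\frac6{E_j}.$$
Finally, $\|e_j\|_*\ge|R_j(\kappa)|z_n$. The assertion follows from (4.3) and $6\sqrt2<9$. □

**Corollary 4.2.** *In the setting (4.1), assume $n>\log\Delta/(2t_*)$, which always holds if $\delta=1$. For every $\varepsilon\in(0,\frac12)$ there is a system of the form (4.2) with $\|\bar p\|_*=\varepsilon$ and*
$$\max_\tau\|\bar p-\Gamma(\tau)\|_*\ge\frac{\Delta^\gamma}{9\kappa^2}\,\|\bar p\|_* .$$

*Proof.* Let $j=\lfloor\log\Delta/(2t_*)\rfloor$. Since $\gamma t_*=t_*-s(t_*)$, Lemma 3.1(1) gives
$$e^{2j\gamma t_*}\ge\Delta^\gamma e^{-2\gamma t_*}\ge\frac{\Delta^\gamma}{\kappa-1}.$$
If $j=0$, the assertion therefore holds at $\tau=0$ for any system (4.2) with $\|\bar p\|_*=\varepsilon$. If $j\ge1$, the monotonicity of $t-s(t)$ gives $E_j\ge e^{2j\gamma t_*}$, and Theorem 4.1 applies. □

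**Remark 4.1.** Take $\nu=\infty$ and $\delta=1$, so that $\Omega$ is a cube. Consider all systems for which the Gershgorin intervals of $H$ at the centre lie in $[1,\kappa]$, with $\kappa>2$ fixed. By (3.6) and Corollary 4.2, the largest $\varepsilon$ for which $\|\bar p\|_\infty\le\varepsilon$ forces the whole path to stay in $\Omega$ has exact order $n^{-\gamma/2}$.

**Remark 4.2.** Assumption 5 of [8] implies that $\|Mp\|_\infty/\|g\|_\infty$ is bounded over the selected steps. For $\nu=\infty$ and $[a,b]=[1,\kappa]$, Assumption A gives
$$\|\bar p\|_*\le\|g\|_\infty\le\kappa\|\bar p\|_* .$$
In the setting of Corollary 4.2, the worst value of this ratio along the path therefore has exact order $(n/\delta)^{\gamma/2}$. For $\kappa>2$, no bound in terms of $a$ and $b$ alone is valid for all points of the path.

## 5. Properties of the Global Convergence

A point of $\Omega$ is *nondegenerate* if $g^i=0$ implies $l^i<x^i<u^i$. Assumptions 1–6 of [8] amount to the following.

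1. The iterates lie in the level set $\{x\in\Omega\mid f(x)\le f(x_0)\}$, which is compact.
2. $g$ and $D^{-1}$ are bounded on this set.
3. $D_k^{-1}F_k'^TF_k'D_k^{-1}$ and $C_k$ are bounded.
4. $p_k$ and $H_k$ are bounded.
5. There is $\sigma>0$ with $|p_k^i|\le\sigma v_k^i|g_k^i|$ for all $i$ and $k$.
6. The first-order stationary points are isolated, and the roots are nondegenerate.

Under these assumptions and nondegeneracy of the limit points, Theorem 3.6 of [8] asserts
$$\liminf_{k\to\infty}\|D_k^{-1}g_k\|=0,\tag{5.1}$$
and Theorem 4.1 of [8] asserts the corresponding full limit. For separable $F$ the matrices $A_k$ are diagonal. We determine exactly which bounds on their condition number guarantee (5.1).

**Theorem 5.1.** *Fix any admissible parameters in Algorithm 1.*

(1) *Let $F$ be separable and let Assumptions 1–5 hold. If every $A_k$ is positive definite with condition number at most $2$, then the algorithm stops at a stationary point or (5.1) holds.*

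(2) *For every $\kappa>2$ there is a smooth separable map $F:\mathbb R^3\to\mathbb R^3$, with $\Omega=[0,\infty)^3$, that has the following properties. The Jacobian $F'$ is everywhere nonsingular, $\nabla f$ is Lipschitz continuous, and every point of $\Omega$ is nondegenerate. The only stationary point is an interior root. For all $x_0$ in a nonempty open set, Assumptions 1–6 hold, every $A_k$ has condition number $\kappa$, and the iterates converge to a nonstationary point with*
$$\inf_k\|D_k^{-1}g_k\|>0 .$$

*Proof.* (1) At each iteration the diagonal entries of $A_k$ and the numbers $\rho_i$ in (2.1) lie in an interval $[a,2a]$. Hence $|R_j|\le1$ at every diagonal entry. It follows that each $w_j^i$, and so also $p_k^i$, is a nonnegative multiple of $-g_k^i$.

A nonzero component $p_k^i$ thus points towards the bound that defines $v_k^i$. By Assumption 5, the point $x_k+\alpha p_k$ is interior whenever $0<\alpha<1/(\sigma\sup_k\|g_k\|)$.

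Suppose that the sequence is infinite and (5.1) fails. Then $\|D_k^{-1}g_k\|\ge\varepsilon$ for all $k$ and some $\varepsilon>0$. By Assumption 3, the eigenvalues of all $A_k$ are at most some $\chi$, so $\lambda_1\ge1/\chi$. For $\tau\le1/\chi$ we therefore have $\Gamma_k(\tau)=-\tau M_k^{-1}g_k$, and
$$f(x_k)-\psi_k(\Gamma_k(\tau))\le\tau\|D_k^{-1}g_k\|^2,$$
$$f(x_k)-f(x_k+\Gamma_k(\tau))=\tau\|D_k^{-1}g_k\|^2+o(\tau).$$
The remainder is uniform in $k$, by Assumptions 1 and 2 and the uniform continuity of $\nabla f$ on bounded sets. So (2.3) holds for all $\tau$ below a fixed positive number, and $\inf_k\tau_k>0$.

The function $g_k^T\Gamma_k(\tau)$ is nonincreasing in $\tau$ [8, Lemma 3.2(1)]. Hence $\sup_kg_k^Tp_k<0$. Since $p_k$ is bounded, uniform continuity shows that (2.4) holds for all $\alpha$ below a fixed positive number. Together with the feasibility bound above, this gives $\inf_k\alpha_k>0$.

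By (2.4), the maximum of the last $N+1$ values of $f$ now falls by a fixed positive amount every $N+1$ iterations. This contradicts $f\ge0$.

(2) Put $a_1=1$ and $a_3=\kappa$. Since $\kappa>2$, we can choose $a_2\in(1,\kappa)$ with
$$(\kappa-1)(\kappa/a_2-1)>1.\tag{5.2}$$
The constants $\varepsilon\in(0,1)$ and $c>0$ are fixed below. Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,\varepsilon/2]$ and $\phi=2$ on $[\varepsilon,\infty)$. Define
$$F^i(x)=\sqrt{ca_i}\,(x^i-2)\quad(i=1,2),\qquad F^3(x)=\sqrt{c\kappa}\,\big(x^3-\varepsilon+\phi(x^3)\big).$$
Each component has positive derivative, is negative at $0$, and is affine on each side of a compact interval. Thus $f$ is coercive, $\nabla f$ is Lipschitz continuous, and $g^i<0$ whenever $x^i=0$. The stated properties of $F$ and Assumption 6 follow.

Put $\hat x=(1,1,0)^T$ and $z=(2,2,\varepsilon)^T$. For $x\in\Omega$ near $\hat x$, all $g^i$ are negative, so
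$$M=I,\qquad C=0,\qquad A=H=c\operatorname{diag}(a_i),\qquad\bar p=z-x .$$
At these points CG takes exactly three steps, and $\Gamma(\hat\tau)$ depends continuously on $x$.

At $\hat x$, the weights in (2.2) are proportional to $1,a_2^2,\kappa^2\varepsilon^2$. The number $R_2(c\kappa)$ does not depend on $c$. The linear equations (2.2) for $R_2$ remain nonsingular at $\varepsilon=0$, so
$$R_2(c\kappa)\to(1-\kappa)(1-\kappa/a_2)\qquad\text{as }\varepsilon\to0 .$$
By (5.2) we can fix $\varepsilon$ with $R_2(c\kappa)>1$. The third component of $w_2$ is then $\varepsilon(1-R_2(c\kappa))<0$.

The step lengths $\lambda_j$ are proportional to $1/c$. Fix $c$ so that $\lambda_1+\lambda_2=\hat\tau$ at $\hat x$, that is, $\Gamma(\hat\tau)=w_2$. Note also that
$$f(\hat x)=\tfrac c2(1+a_2+\kappa\varepsilon^2)<2c\kappa=f(z).$$
By continuity there are $r,c_1,c_2>0$ such that, on $B=\{x\in\Omega\mid\|x-\hat x\|\le r\}$,
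$$x^3<\varepsilon/2,\qquad g^i\le-c_1\ \ (i=1,2,3),\qquad f(x)<f(z),$$
$$\Gamma^3(\hat\tau)\le-c_1,\qquad\|\Gamma(\hat\tau)\|\le c_2.$$

Let $x_k\in B\cap\operatorname{int}\Omega$. The trial value $\tau=\infty$ leads to $z$ and violates (2.3). The next trial value $\hat\tau$ decreases the third coordinate, so $F$ is affine along that step and
$$f(x_k+\Gamma_k(\hat\tau))=\psi_k(\Gamma_k(\hat\tau))<f(x_k).$$
Thus (2.3) holds and $p_k=\Gamma_k(\hat\tau)$. This is a descent direction, so Step 3 yields some $\alpha_k>0$, and
$$\|x_{k+1}-x_k\|\le c_2\alpha_k\le\frac{c_2}{c_1}\,(x_k^3-x_{k+1}^3).\tag{5.3}$$

Now take any interior $x_0$ with $(1+c_2/c_1)\|x_0-\hat x\|<r$. Sum (5.3) and use $x_{k+1}^3>0$. By induction all iterates remain in $B$, and the sum of the step lengths $\|x_{k+1}-x_k\|$ is finite. The iterates therefore converge to a point of $B$. That point is not stationary, and $\|D_k^{-1}g_k\|\ge c_1$ for all $k$.

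Finally, Assumptions 1 and 2 follow from (2.4) and coercivity. Assumptions 3 and 4 hold because $D_k$, $C_k$ and $H_k$ are constant and $\|p_k\|\le c_2$. Assumption 5 holds with $\sigma=c_2/c_1$. □

**Remark 5.1.** Part (2) shows that Theorems 3.6 and 4.1 of [8] are false as stated. The argument for (5.3) uses only $\alpha_k>0$ and feasibility, so it also covers the step-back rule in Remark 2.1 of [8].

The proof in [8] breaks down in the case where $x_k^i\to l^i$ and $p_k^i<0$. There it infers from nondegeneracy that the limit of $g_k^i$ is positive, but nondegeneracy only makes this limit nonzero. Under the hypotheses of part (1), the sign property of $p_k$ supplies the missing information.

## 6. Numerical Values of the Exponent

By (3.1) and (3.2), the exponent $\gamma$ is characterized by
$$\kappa-1=\min_{t>0}\frac{\cosh^2t}{\sinh^2((1-\gamma)t)} .$$
It increases with $\kappa$. Lemma 3.1 gives $1-s(1)\le\gamma\le\frac12\log(\kappa-1)$. Hence $\gamma\to0$ as $\kappa\downarrow2$, and $\gamma\to1$ as $\kappa\to\infty$. For $\gamma=\frac13,\frac12,\frac23$, the multiple-angle formulas give the minimum in closed form. Table 6.1 lists these cases.

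For comparison, (3.8) and the classical Chebyshev estimate give
$$\frac{\|e_j\|_*}{\|e_0\|_*}\le\min\Big\{(\kappa-1)^j,\ 2\sqrt\kappa\,\Delta\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\Big\}\le2\sqrt\kappa\,\Delta^{\gamma_0}$$
for $\kappa>2$, with $\gamma_0$ as in Section 1.

Table 6.1: The sharp exponent $\gamma$ and the elementary exponent $\gamma_0$.

| $\kappa$ | $t_*$ | $\gamma_0$ | $\gamma$ | Worst-case growth in $\ell^\infty$ for $M=I$ |
|---|---|---|---|---|
| $\le2$ | – | – | $0$ | none |
| $5$ | $1.444$ | $0.590$ | $1/3$ | $\Theta(n^{1/6})$ |
| $9$ | $1.317$ | $0.750$ | $1/2$ | $\Theta(n^{1/4})$ |
| $10+6\sqrt3$ | $1.247$ | $0.868$ | $2/3$ | $\Theta(n^{1/3})$ |

We have not optimized the factors that depend only on $\kappa$. Nor have we determined the exact worst-case decay of $\|e_j\|_*$ after the peak, that is, for $j>\log\Delta/(2t_*)$.
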